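# The Exact Solvability Threshold for General Systems of Variational Inequalities in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** A general system of variational inequalities links $N$ closed convex sets through $\eta_i$-inverse strongly monotone operators and parameters $\theta_i>0$. Its standard convergence theory assumes $\theta_i<2\eta_i$. We find the exact range of parameters in which all such systems in Hilbert spaces are tractable. For two inequalities it is $\theta_1/\eta_1+\theta_2/\eta_2\le 4$. We give it for every $N$ and for every irreducible stochastic coupling. In this range, boundary included, an anchored iteration converges strongly to a solution whenever one exists, with residual $O(1/n)$. At every parameter outside the range, each Lipschitz variational inequality, monotone or not, can be written as such a system. In a separable infinite-dimensional space, systems with bounded sets may then have no solution, and no algorithm based on operator evaluations converges to a solution, even weakly, on all solvable systems. In finite dimensions, the worst-case cost of a fixed accuracy becomes exponential in the dimension. For fixed rational parameters, affine operators and polyhedral sets, solvability is decidable in polynomial time inside the range and is NP-complete outside it. For cyclic systems we also find the critical anchoring weight that restores well-posedness.

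**Keywords:** system of variational inequalities; inverse strongly monotone operator; strong convergence; fixed point; oracle complexity; minimal displacement

## 1. Introduction

Coupled variational inequalities were considered by Verma [1] and by Ceng, Wang and Yao [2]. In 2019, Nandal, Chugh and Postolache [3] extended their model to $N$ operators $A_i$ and $N$ closed convex sets $C_i$ in a Hilbert space. The problem is to find points $x_i\in C_i$ such that, with $x_{N+1}=x_1$,

$$\langle \theta_iA_ix_{i+1}+x_i-x_{i+1},\,x-x_i\rangle\ge0,\qquad \forall x\in C_i,\quad i=1,\dots,N. \tag{1}$$

Its solutions correspond to the fixed points of

$$T=P_{C_1}(I-\theta_1A_1)\cdots P_{C_N}(I-\theta_NA_N). \tag{2}$$

If each $A_i$ is $\eta_i$-inverse strongly monotone and $\theta_i<2\eta_i$, then $T$ is averaged, and an anchored iteration of $T$ converges strongly whenever a solution exists ([3], Theorem 2).

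For $N=1$ the restriction on $\theta_1$ costs nothing, because the solutions do not depend on $\theta_1$. For $N\ge2$ the numbers $\theta_i$ are part of the problem, and decreasing them changes its solutions. The restriction therefore excludes problems from the theory. The composition rules for conically averaged mappings of Bartz, Dao and Phan [4] and of Giselsson and Moursi [5] recover some of them. Applied to (2), these rules allow one parameter to exceed its bound, provided that the others stay below theirs and $\sum_i\eta_i/(2\eta_i-\theta_i)<-1/2$. We know of no earlier result that locates the point at which every method must fail.

We prove that the exact range is the following.

> **(R)** Either $\theta_i\le2\eta_i$ for all $i$, or $\theta_j>2\eta_j$ for one index $j$, $\theta_i<2\eta_i$ for all $i\ne j$, and
> $$\sum_{i=1}^N\frac{\eta_i}{2\eta_i-\theta_i}\le0 .$$

Under (R), the system is a monotone problem, and we solve it by a strongly convergent iteration. As soon as (R) fails, the class of systems (1) contains every Lipschitz variational inequality. This remains true when all the $A_i$ are gradients of strongly convex functions. We deduce that, in a separable infinite-dimensional space, no convergence theorem for the whole class can hold outside (R), for any deterministic or randomized algorithm that accesses the operators by evaluation. The proof applies to all irreducible stochastic couplings, of which the cycle in (1) is one example.

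Several ideas come from earlier work. Monotonicity in a weighted product space goes back to Rosen [6], and Arcak and Sontag [7] used diagonal weights for cyclic feedback systems. Our iteration is of Peaceman–Rachford type [8]. The necessity of a weighted quadratic condition has a precedent in robust control [9,10]. Hardness of general fixed point problems and of nonmonotone variational inequalities is also well known [11–14]. The contribution here is the exact threshold, together with a planar construction that produces all of this hardness immediately beyond it.

## 2. Preliminaries

All Hilbert spaces are real, and $P_K$ denotes the metric projection onto a nonempty closed convex set $K$. We write

$$\mathrm{VI}(K,F)=\{\xi\in K:\langle F\xi,\xi'-\xi\rangle\ge0\ \ \forall\xi'\in K\}.$$

This set equals $\mathrm{Fix}(P_K(I-\sigma F))$ for every $\sigma>0$. An operator $A$ is *$\eta$-inverse strongly monotone* ($\eta$-ism) if $\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2$ for all $x,y$.

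Let $S=(s_{ij})$ be an irreducible row-stochastic $N\times N$ matrix with stationary distribution $\pi$. We give $\mathcal H^N$ the inner product $\sum_i\pi_i\langle x_i,y_i\rangle$. Scalar matrices act on tuples of vectors in the usual way. Fix $\theta_i,\eta_i>0$ and put

$$L_i=\theta_i/\eta_i,\qquad \bar L=\max_iL_i.$$

The corresponding diagonal matrices are denoted by $\theta,\eta,L$.

**Definition 1.** *Admissible data consist of nonempty closed convex sets $C_i\subset\mathcal H$ and $\eta_i$-ism operators $A_i\colon\mathcal H\to\mathcal H$. Put $Px=(P_{C_i}x_i)_i$ and $Ax=(A_ix_i)_i$. The associated system is*

$$x=P(Sx-\theta ASx),\qquad x\in\mathcal H^N. \tag{3}$$

*Its solution set is $\Omega$, and its residual is $\operatorname{res}(x)=\|x-P(Sx-\theta ASx)\|$.*

System (1) is the case $(Sx)_i=x_{i+1}$.

**Definition 2.** *Let $\mathcal H$ be separable. At step $n$, an algorithm evaluates one operator $A_i$ at one point and then outputs $x^n\in\mathcal H^N$. Its choices are jointly measurable functions of a random seed and of the answers received so far. They may depend in any way on $S,\theta,\eta$ and on the sets $C_i$.*

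Thus projections are free in our lower bounds.

For a Hilbert space $\mathcal H_0$, a vector $p\in\mathbb R^k$, and $\xi\in\mathcal H_0$, $y\in\mathcal H_0^k$, put

$$p\otimes\xi=(p^1\xi,\dots,p^k\xi),\qquad p^*y=\textstyle\sum_lp^ly^l.$$

In $\mathcal H_0^k$ with its usual norm, and for $p\ne0$,

$$P_{p\otimes K}\,y=p\otimes P_K\big(p^*y/|p|^2\big). \tag{4}$$

We shall use the following lemmas.

**Lemma 1.** *The operator $A_i$ is $\eta_i$-ism if and only if $I-2\eta_iA_i$ is nonexpansive, or equivalently, $\theta_iA_i-\frac{L_i}2I$ is $\frac{L_i}2$-Lipschitz. In this case $\theta_iA_i$ is $L_i$-Lipschitz and $I-\theta_iA_i$ is $\max\{1,L_i-1\}$-Lipschitz. If $\theta_iA_i-\frac{L_i}2I$ has Lipschitz constant less than $\frac{L_i}2$, then $A_i$ is strongly monotone.*

**Proof.** Expand $\|(I-2\eta_iA_i)x-(I-2\eta_iA_i)y\|^2$, and use $\theta_iA_i=\frac{L_i}2I-\frac{L_i}2(I-2\eta_iA_i)$. □

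**Lemma 2.** *We have $\|Sx\|\le\|x\|$ on $\mathcal H^N$. The range of $I-S$ on $\mathbb R^N$ is $\{d:\sum_i\pi_id_i=0\}$. For $N\ge2$, deleting the first row and column of $I-S$ leaves an invertible matrix.*

**Proof.** The first assertion is Jensen's inequality. By irreducibility and the maximum principle, a vector with $v_i=(Sv)_i$ for all $i\ne1$ is constant. This gives the other two assertions. □

**Lemma 3** ([15])**.** *If $F$ is monotone and $\ell$-Lipschitz, then $\mathrm{VI}(K,F)$ is closed and convex, and it is nonempty when $K$ is bounded. If $F$ is also $\kappa$-strongly monotone, then $P_K(I-\kappa\ell^{-2}F)$ is a contraction with constant $(1-\kappa^2/\ell^2)^{1/2}$.*

**Lemma 4** ([16,17])**.** *Let $W$ be a nonexpansive self-mapping of a Hilbert space with a fixed point, and let $z^{n+1}=\frac1{n+2}z^0+\frac{n+1}{n+2}Wz^n$. Then $z^n$ converges strongly to a fixed point, and*

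$$\|z^n-Wz^n\|\le\frac{2\operatorname{dist}(z^0,\mathrm{Fix}(W))}{n+1}.$$

**Lemma 5** (Wells [18]; see also [19])**.** *Let $Y$ be a nonempty subset of a Hilbert space $\mathcal H$, and let $\delta>0$. Suppose that $f\colon Y\to\mathbb R$ and $G\colon Y\to\mathcal H$ satisfy*

$$f(y)\le f(x)+\tfrac12\langle Gx+Gy,y-x\rangle+\tfrac\delta4\|x-y\|^2-\tfrac1{4\delta}\|Gx-Gy\|^2,\qquad x,y\in Y.$$

*Then $f$ has a differentiable extension $h$ to $\mathcal H$ such that $\nabla h$ is $\delta$-Lipschitz and equals $G$ on $Y$.*

**Lemma 6** ([20])**.** *The closed unit ball of $\ell_2$ has a Lipschitz self-mapping $U$ with $\inf_\xi\|\xi-U\xi\|>0$.*

A *tree* is a set of finite sequences of positive integers that is closed under taking initial segments. The trees form a compact metrizable space in the product topology.

**Lemma 7** ([21], Theorem 27.1)**.** *The set of trees that have an infinite branch is not Borel.*

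Call a $C^1$ mapping *tame with bound $m$* if it and its derivative are bounded by $m$ and its derivative is $m$-Lipschitz. Fix a smooth function $\chi\colon\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$.

**Lemma 8.** *Let $B$ be the closed unit ball of a separable infinite-dimensional Hilbert space $\mathcal H_0$. There are mappings $F_\tau\colon\mathcal H_0\to\mathcal H_0$, indexed by trees and tame with a common bound, such that:*

1. *$F_\tau(\xi)$ and $DF_\tau(\xi)^*\zeta$ are Borel functions of $(\tau,\xi,\zeta)$;*
2. *$\mathrm{VI}(B,F_\tau)$ is in bijection with the set of infinite branches of $\tau$.*

**Proof.** Identify $\mathcal H_0$ with $L^2(0,1)$ and put $(F^0\xi)(t)=-t\xi(t)-(1-t)/2$. A point of $\mathrm{VI}(B,F^0)$ would satisfy

$$(\mu-t)\xi(t)=(1-t)/2,\qquad \mu\ge0,\qquad \mu(1-\|\xi\|)=0.$$

If $\mu<1$, then $\xi\notin L^2$. If $\mu\ge1$, then $\|\xi\|\le1/2$, which contradicts the last equation. Hence $\mathrm{VI}(B,F^0)=\emptyset$.

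Let $(e_k)$ be orthonormal. For finite sequences $\nu$ of length $|\nu|$, define

$$c_\emptyset=0,\qquad c_{(\nu,k)}=c_\nu+\tfrac128^{-|\nu|}e_k,\qquad \varphi_\nu(\xi)=\chi\big(64^{|\nu|}\|\xi-c_\nu\|^2\big).$$

Let $B_\nu$ be the closed ball with center $c_\nu$ and radius $8^{-|\nu|}$. Since $(5/8)^2<1/2$, we have $\varphi_\nu=1$ on every $B_{(\nu,k)}$. Since $1/\sqrt2>1/4$, the balls of any fixed level are uniformly separated. Set

$$f_\tau=1-\frac{63}{64}\sum_{\nu\in\tau}64^{-|\nu|}\varphi_\nu .$$

At any point, at most one term of each level is nonzero. Therefore $0\le f_\tau\le1$. Moreover, $f_\tau(\xi)=0$ exactly when $\xi$ belongs to all the balls along an infinite branch of $\tau$. Each branch determines one such point, and different branches determine different points.

The sums over finitely many levels are smooth. The Hessians of their terms have a common bound and are nonzero only on the pairwise disjoint shells $1/2<64^{|\nu|}\|\xi-c_\nu\|^2<1$. The gradients at level $k$ are $O(8^{-k})$. Passing to the limit shows that $f_\tau$ is tame, with a bound independent of $\tau$.

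Now put $F_\tau(\xi)=f_\tau(\xi)\chi(\|\xi\|^2/2)F^0\xi$. These mappings are tame with a common bound. Property 1 holds because $f_\tau$ and $\nabla f_\tau$ are countable sums of Borel functions. On $B$ we have $F_\tau=f_\tau F^0$. Since $f_\tau\ge0$ and $\mathrm{VI}(B,F^0)=\emptyset$, the set $\mathrm{VI}(B,F_\tau)$ is the zero set of $f_\tau$. □

## 3. Main Results

The threshold for system (3) is the matrix inequality

$$\sum_{i=1}^N\pi_iL_i\,(v-Sv)_i^2\ \le\ 4\sum_{i=1}^N\pi_i\,v_i\,(v-Sv)_i,\qquad\forall v\in\mathbb R^N. \tag{5}$$

We shall see that (5) makes the $N\times N$ matrix $E=2I-S+\frac12LS$ invertible. For $z=(a,y)\in\mathcal H^N\times\mathcal H^N$, define

$$a'=2Pa-a,\qquad y'=y-2\eta Ay,\qquad v=E^{-1}\big(a'+\tfrac12Ly'\big),\qquad Wz=(2v-a',\,Sv).$$

Starting from $u\in\mathcal H^N$, generate $z^n=(a^n,y^n)$ and $x^n$ by

$$\begin{cases}z^0=(Su-\theta ASu,\ Su),\\[2pt] z^{n+1}=\frac1{n+2}z^0+\frac{n+1}{n+2}Wz^n,\\[2pt] x^n=Pa^n.\end{cases} \tag{6}$$

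Each iteration uses every projection and every operator once.

**Theorem 1.** *Let $S$ be irreducible and stochastic, and let $\theta_i,\eta_i>0$.*

**(I)** *Suppose that (5) holds. Then, for all admissible data in any Hilbert space:*

*(a) $\Omega$ is closed and convex, and it is nonempty if all $C_i$ are bounded.*

*(b) If $\Omega\ne\emptyset$, the sequence $\{x^n\}$ in (6) converges strongly to a point of $\Omega$, and*

$$\operatorname{res}(x^n)\le\frac{2(1+\bar L)(3+\bar L)}{n+1}\operatorname{dist}(u,\Omega).$$

**(II)** *Suppose that (5) fails. There are nonzero vectors $p_1,\dots,p_N\in\mathbb R^2$ and a number $\varepsilon_0>0$, depending only on $S$ and $L$, for which the following statements hold in $\mathcal H=\mathcal H_0^2$. In each of them, the data are admissible and every $A_i$ is the gradient of a strongly convex function.*

*(a) For every nonempty closed convex $K\subset\mathcal H_0$ and every Lipschitz $F\colon\mathcal H_0\to\mathcal H_0$, there are data with $C_i=p_i\otimes K$ and*

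$$\Omega=\{(p_1\otimes\xi,\dots,p_N\otimes\xi):\xi\in\mathrm{VI}(K,F)\}. \tag{7}$$

*(b) If $\mathcal H_0$ is separable and infinite-dimensional, there are data with bounded sets for which $\Omega$ is empty, and others for which $\Omega$ has exactly two points.*

*(c) If $\mathcal H_0$ is separable and infinite-dimensional, then for every algorithm there are data with bounded sets and $\Omega\neq\emptyset$ on which, with probability one, its outputs fail to converge weakly to a point of $\Omega$.*

*(d) If $\mathcal H_0$ is separable with dimension at least $m$, then for every algorithm and every $n$ there are data having a solution of norm at most $1$ for which*

$$\Pr\{\operatorname{res}(x^n)\le\varepsilon_0\}\le(n+1)2^{-m}.$$

**Proof. Case I.** Assume (5). Expansion in an orthonormal basis extends it to $v\in\mathcal H^N$, with inner products in place of products.

Put $\Phi x=x-Sx+\theta ASx$, so that $\Omega=\mathrm{VI}(\prod_iC_i,\Phi)$. Given $x,\tilde x$, let $v=x-\tilde x$, $d=v-Sv$ and $g=\theta ASx-\theta AS\tilde x$. Then $\langle g_i,(Sv)_i\rangle\ge\|g_i\|^2/L_i$, and hence

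$$\begin{aligned}\langle\Phi x-\Phi\tilde x,v\rangle&\ge\sum_i\pi_i\Big(\langle d_i,v_i\rangle+\langle g_i,d_i\rangle+\frac{\|g_i\|^2}{L_i}\Big)\\&\ge\sum_i\pi_i\Big(\langle d_i,v_i\rangle-\frac{L_i}4\|d_i\|^2\Big)\ge0.\end{aligned} \tag{8}$$

Lemma 3 gives (a). The last two inequalities in (8) hold for arbitrary $v,g\in\mathcal H^N$.

For (b), use the Hilbert norm

$$\|(a,y)\|_*^2=\sum_i\pi_i\big(\|a_i\|^2+L_i\|y_i\|^2\big).$$

Consider any $a',y',v$ with $Ev=a'+\frac12Ly'$. Put $d=v-Sv$ and $g=\frac12L(Sv-y')$. Then

$$a'=v+d+g,\qquad 2v-a'=v-d-g,\qquad y'=Sv-2L^{-1}g.$$

Expanding the squares and using (8), we obtain

$$\|(a',y')\|_*^2-\|(2v-a',Sv)\|_*^2=4\sum_i\pi_i\Big(\langle d_i,v_i\rangle+\langle g_i,d_i\rangle+\frac{\|g_i\|^2}{L_i}\Big)\ge0.$$

The choice $a'=y'=0$ shows that $E$ is invertible. It follows that the linear mapping $(a',y')\mapsto(2v-a',Sv)$ is nonexpansive. So is $(a,y)\mapsto(a',y')$, by Lemma 1 and the nonexpansiveness of reflections. Therefore $W$ is nonexpansive.

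For $x^*\in\Omega$, put $z^*=(Sx^*-\theta ASx^*,Sx^*)$. At this point $a'+\frac12Ly'=Ex^*$, so $v=x^*$ and $Wz^*=z^*$. Lemmas 1 and 2 give

$$\|z^0-z^*\|_*\le(1+\bar L)\|u-x^*\|. \tag{9}$$

Next, let $z=(a,y)$ be arbitrary. Put $x=Pa$ and $(\Delta a,\Delta y)=Wz-z$. Then

$$\Delta a=2(v-x),\qquad g=\tfrac12L\Delta y+\theta Ay,\qquad a=Sv-g-\Delta a.$$

Consequently,

$$a-(Sx-\theta ASx)=\tfrac12S\Delta a-\Delta a-\tfrac12L\Delta y+\theta(ASx-Ay).$$

Since $Sx-y=\Delta y-\frac12S\Delta a$ and $P$ is nonexpansive,

$$\operatorname{res}(x)\le\frac{3+\bar L}2\|\Delta a\|+\frac32\|L\Delta y\|\le(3+\bar L)\|Wz-z\|_*, \tag{10}$$

where we used $3\sqrt{\bar L}\le3+\bar L$. Lemma 4, (9) and (10) give the rate. The sequence $x^n=Pa^n$ converges strongly, and its limit has residual zero. This proves (b).

**Case II.** Assume that (5) fails. We proceed in five steps.

*Step 1: a planar configuration.* Choose $v\in\mathbb R^N$ such that, with $d=v-Sv$,

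$$\gamma:=\sum_i\pi_i\big(\tfrac14L_id_i^2-v_id_i\big)>0.$$

After relabeling, $d_1\ne0$. By Lemma 2 there is $k\in\mathbb R^N$ with

$$(Sk-k)_i+\tfrac14L_id_i^2-v_id_i=\gamma\qquad\text{for every }i. \tag{11}$$

This correction turns a violation on average into a violation at every index. For small $\lambda>0$, put

$$p_i=(1+\lambda^2k_i,\ \lambda v_i),\qquad q_i=\sum_js_{ij}p_j.$$

We have $\det(p_i,q_i)=-\lambda d_i+O(\lambda^3)$, and

$$\langle q_i-p_i,p_i\rangle=\lambda^2\big((Sk-k)_i-v_id_i\big)+O(\lambda^4),$$

$$|p_i||q_i|-\langle p_i,q_i\rangle=\frac{\det(p_i,q_i)^2}{|p_i||q_i|+\langle p_i,q_i\rangle}=\tfrac12\lambda^2d_i^2+O(\lambda^4).$$

Thus, for small $\lambda$,

$$\tfrac{L_i}2\big(\langle p_i,q_i\rangle-|p_i||q_i|\big)<\langle q_i-p_i,p_i\rangle<\tfrac{L_i}2\big(\langle p_i,q_i\rangle+|p_i||q_i|\big).$$

Indeed, the first gap is $\gamma\lambda^2+O(\lambda^4)$ by (11), and the second tends to $L_i$. The outer terms are the infimum and the supremum of $\langle g,p_i\rangle$ over the open disc $|g|^2<L_i\langle g,q_i\rangle$. Hence there are $g_i\in\mathbb R^2$ with

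$$|g_i|^2<L_i\langle g_i,q_i\rangle,\qquad\langle q_i-g_i,p_i\rangle=|p_i|^2. \tag{12}$$

Let $q_i^\perp$ be $q_i$ rotated by a right angle, and put

$$M_i=\frac{g_ig_i^{\mathsf T}}{\langle g_i,q_i\rangle}+\epsilon\,q_i^\perp(q_i^\perp)^{\mathsf T}.$$

The vectors $g_i$ and $q_i^\perp$ are independent. For small $\epsilon>0$, (12) therefore shows that the symmetric matrix $M_i$ has its eigenvalues in $(0,L_i)$. Thus

$$M_iq_i=g_i,\qquad\big\|M_i-\tfrac{L_i}2I\big\|<\tfrac{L_i}2. \tag{13}$$

Define

$$b_{ij}=s_{ij}\,\frac{\langle(I-M_i)p_j,p_i\rangle}{|p_i|^2}.$$

By (12) and (13), $\sum_jb_{ij}=1$. Since $p_j-q_i=O(\lambda)$ and $\|M_i\|\le L_i$, we also have $b_{ij}=s_{ij}(1+O(\lambda))$, uniformly in the choices made.

Fix $\lambda$ so small that $(b_{ij})$ is irreducible and stochastic, $|p_i|\le2$ for all $i$, and $p_1,q_1$ are independent. Choose $w\in\mathbb R^2$ and $\delta>0$ with

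$$\langle w,q_1\rangle=0,\qquad\langle w,p_1\rangle=|p_1|^2,\qquad\big\|M_1-\tfrac{L_1}2I\big\|+\delta<\tfrac{L_1}2.$$

*Step 2: the reduction.* Let $\Psi\colon\mathcal H\to\mathcal H$ be $\delta$-Lipschitz, and suppose that for some $\sigma>0$

$$\Psi(q_1\otimes\xi)=\sigma\,w\otimes F\xi,\qquad\forall\xi\in\mathcal H_0. \tag{14}$$

Set

$$C_i=p_i\otimes K,\qquad\theta_1A_1=M_1+\Psi,\qquad\theta_iA_i=M_i\quad(i\ne1). \tag{15}$$

By Lemma 1, these data are admissible and the operators are strongly monotone. If $\Psi$ is a gradient, they are gradients of strongly convex functions.

A solution must have the form $x_i=p_i\otimes\xi_i$ with $\xi_i\in K$. By (4), system (3) then reads

$$\xi_i=P_K\Big(\sum_jb_{ij}\xi_j\Big)\quad(i\ne1),\qquad\xi_1=P_K\Big(\sum_jb_{1j}\xi_j-\frac{p_1^*\Psi((Sx)_1)}{|p_1|^2}\Big). \tag{16}$$

For $i\ne1$ the argument of $P_K$ already lies in $K$, so $\xi_i=\sum_jb_{ij}\xi_j$. By Lemma 2, applied to $(b_{ij})$, these equations hold exactly when all $\xi_i$ equal one point $\xi$. In that case $(Sx)_1=q_1\otimes\xi$. By (14), the remaining equation becomes $\xi=P_K(\xi-\sigma F\xi)$. This proves (7) for the data (15).

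*Step 3: proof of (a) and (b).* On $Y=q_1\otimes\mathcal H_0$, put $f=0$ and $G(q_1\otimes\xi)=\sigma w\otimes F\xi$. For small $\sigma$ the mapping $G$ is $\delta$-Lipschitz. Its values are orthogonal to $Y$, so Lemma 5 applies. The choice $\Psi=\nabla h$ proves (a).

For the lower bounds we need an extension whose values use only local information about $F$. Suppose that $F$ is tame, and put

$$\xi(y)=\frac{q_1^*y}{|q_1|^2},\qquad\zeta(y)=w^*y,\qquad Z(\zeta)=\chi(\|\zeta\|^2)\zeta.$$

Let $\Psi_F$ be the gradient of $y\mapsto\sigma\langle Z(\zeta(y)),F(\xi(y))\rangle$. With $\xi=\xi(y)$ and $\zeta=\zeta(y)$,

$$\Psi_F(y)=\sigma\,\frac{q_1}{|q_1|^2}\otimes DF(\xi)^*Z(\zeta)+\sigma\,w\otimes DZ(\zeta)^*F(\xi). \tag{17}$$

All factors are bounded and Lipschitz. Hence $\Psi_F$ is $\delta$-Lipschitz for some $\sigma>0$ depending only on the tameness bound and on Step 1. Since $Z(0)=0$ and $DZ(0)=I$, condition (14) holds.

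Use (15) and (17) with $K=B$ and $F=F_\tau$ from Lemma 8, taking the same $\sigma$ for all $\tau$. The resulting solution set $\Omega_\tau$ is in bijection with the infinite branches of $\tau$. A finite tree and a tree with exactly two infinite branches give (b).

*Step 4: proof of (c).* Run the algorithm, with seed $\omega$, on the data indexed by $\tau$. The sets do not depend on $\tau$. By Lemma 8 and (17), each answer is a Borel function of $\tau$ and of the query. By induction, every output $x^n(\tau,\omega)$ is jointly measurable.

In a separable Hilbert space, a sequence converges weakly exactly when it is bounded and each of its coordinates converges. The limit is a Borel function of the sequence. The residual is also a Borel function of $(\tau,x)$. Therefore the event

$$\{(\tau,\omega):x^n(\tau,\omega)\text{ converges weakly to a point of }\Omega_\tau\}$$

is jointly measurable.

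By Fubini's theorem, the trees for which this event has positive probability form a Borel set. Each of them has an infinite branch. By Lemma 7, some tree with an infinite branch lies outside this set. Its data prove (c).

*Step 5: proof of (d).* Take $K=\mathcal H_0$ and a unit vector $e\in\mathcal H_0$. Let $c$ be uniformly distributed in the ball of radius $1/2$ about the origin of an $m$-dimensional subspace. Put

$$F_c(\xi)=\big(1-\chi(16\|\xi-c\|^2)\big)e.$$

These mappings and the constant mapping $e$ are tame with an absolute bound. Use (15) and (17) for all of them, with one $\sigma$. The system for $F_c$ has the solution $(p_i\otimes c)_i$, whose norm is at most $1$.

Let $x\in\mathcal H^N$, $r=\operatorname{res}(x)$ and $\xi_i=p_i^*x_i/|p_i|^2$. The constants below depend only on $S$ and $L$. Since $C_i=p_i\otimes\mathcal H_0$, we have $x_i=p_i\otimes\xi_i+O(r)$. Thus (16), with $P_K=I$, holds up to errors $O(r)$. Lemma 2 gives $\xi_i=\xi_1+O(r)$ for all $i$. The equation for $\xi_1$, the Lipschitz property of $\Psi$ and (14) then give $\|F_c(\xi_1)\|=O(r)$. We may therefore choose $\varepsilon_0>0$ such that

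$$\operatorname{res}(x)\le\varepsilon_0\quad\Longrightarrow\quad\|\xi_1-c\|<1/4. \tag{18}$$

Fix the seed and run the algorithm for $n$ steps on the data for the constant mapping $e$. Consider the points $\xi(y)$ belonging to its $n$ queries, and the point $\xi_1$ belonging to its last output. By comparison of volumes, the probability that $c$ is at distance less than $1/4$ from one of them is at most $(n+1)2^{-m}$.

Outside this event, (17) shows that the run for $F_c$ is identical, and (18) shows that its residual exceeds $\varepsilon_0$. Averaging over the seed and then fixing a suitable $c$ proves (d). □

**Remark 1.** *The order $1/n$ in (I)(b) is optimal for deterministic algorithms in infinite dimensions. Take $C_i=\mathcal H$, $A_1=(I-V)/(2\eta_1)$ with $V$ nonexpansive, and $A_i=0$ otherwise. Averaging the residual vector with the weights $\pi_i$ gives $\operatorname{res}(x)\ge\frac12\pi_1L_1\|(I-V)(Sx)_1\|$. The lower bound of order $1/n$ for nonexpansive fixed point problems [22] then applies.*

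**Remark 2.** *The iteration $x_{n+1}=T((1-\alpha_n)x_n)$ of [3], with $\alpha_n\to0$, does not cover the new range. If $C_i=\mathcal H$, $A_j=I/\eta_j$ and the other operators vanish, then $T=(1-L_j)I$. For $L_j>2$, that iteration diverges from every nonzero starting point.*

## 4. Applications

We now evaluate the threshold and examine several narrower classes of systems.

### 4.1. The General System of Variational Inequalities

**Theorem 2.** *For system (1) in a separable infinite-dimensional Hilbert space, the following are equivalent:*

*(i) the parameters satisfy (R);*

*(ii) the solution set is convex for all admissible data;*

*(iii) a solution exists for all admissible data with bounded sets;*

*(iv) some algorithm converges strongly to a solution for all admissible data that have one;*

*(v) for every $\varepsilon>0$, there are an algorithm and an integer $n$ such that $\Pr\{\operatorname{res}(x^n)\le\varepsilon\}\ge1/2$ for all admissible data with a solution of norm at most $1$.*

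**Proof.** By Theorem 1, each of (ii)–(v) is equivalent to (5). For the cycle, $\pi_i=1/N$, and $d_i=v_i-v_{i+1}$ satisfies $2\sum_iv_id_i=\sum_id_i^2$. Thus (5) says that

$$\sum_i(2-L_i)d_i^2\ge0\qquad\text{whenever }\sum_id_i=0. \tag{19}$$

Both (19) and (R) hold if $N=1$ or if all $L_i\le2$. Suppose that $N\ge2$ and $L_j>2$. Testing (19) on vectors with two nonzero entries shows that it requires $L_i<2$ for all $i\ne j$. In that case, for fixed $d_j$, the Cauchy–Schwarz inequality gives

$$\min\sum_{i\ne j}(2-L_i)d_i^2=d_j^2\Big(\sum_{i\ne j}\frac1{2-L_i}\Big)^{-1}.$$

Hence (19) is equivalent to $\sum_i(2-L_i)^{-1}\le0$, which is the inequality in (R). □

### 4.2. Systems with a Single Constraint Set

The model in [2] has $C_1=C_2$. This restriction does not move the threshold.

**Theorem 3.** *If (5) fails, then statements (II)(b) and (II)(c) of Theorem 1 hold with admissible data in which $C_1=\dots=C_N$ and the $A_i$ are gradients of convex functions.*

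**Proof.** Start with the data indexed by trees in Step 3. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. In $\mathcal H\times\mathbb R^N$, which is isometric to $\mathcal H$, put

$$C=\overline{\operatorname{conv}}\bigcup_i\big(C_i\times\{e_i\}\big),\qquad\theta_i\tilde A_i(y,t)=(\theta_iA_iy,\,-\mu e_i).$$

These operators are $\eta_i$-ism gradients of convex functions.

If $(y,t)\in C$, then $t$ lies in the unit simplex, and $z=y-\theta_iA_iy$ lies in a bounded set independent of $\tau$. For $c\in C_j$, consider

$$\langle z-P_{C_i}z,\,c-P_{C_i}z\rangle+\langle t+(\mu-1)e_i,\,e_j-e_i\rangle.$$

This is nonpositive for $j=i$. For $j\ne i$, the first term is uniformly bounded and the second is at most $2-\mu$. Hence, for one sufficiently large $\mu$,

$$P_C(z,t+\mu e_i)=(P_{C_i}z,e_i).$$

The new solutions are therefore exactly the tuples $((x_i,e_i))_i$ with $x\in\Omega_\tau$. The conclusions of Steps 3 and 4 follow as before. □

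**Remark 3.** *For the system of Ceng, Wang and Yao, each of the properties (ii)–(iv) in Theorem 2 is thus equivalent to $\theta_1/\eta_1+\theta_2/\eta_2\le4$.*

### 4.3. Monotone Lipschitz Operators

For one variational inequality, the extragradient method [23] replaces inverse strong monotonicity by monotonicity and Lipschitz continuity. For systems, no method can do this, however small the parameters are.

**Theorem 4.** *Let $N\ge2$, and let $\theta_1,\dots,\theta_N,\ell>0$ be arbitrary. Statements (II)(a)–(d) of Theorem 1 hold with monotone $\ell$-Lipschitz operators $A_i$ in place of admissible gradients. Here $p_i$ and $\varepsilon_0$ depend on $S$, $\theta$ and $\ell$.*

**Proof.** Since $S\ne I$, we can choose the $\eta_i$ so small that (5) fails. In Step 1, $\langle g_i,p_i\rangle=O(\lambda^2)$ and $q_i-p_i=O(\lambda)$. Thus (12) gives $|g_i|^2\le O(\lambda^2)+O(\lambda)|g_i|$, so $|g_i|=O(\lambda)$.

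Identify $\mathbb R^2$ with $\mathbb C$, and replace $M_i$ by multiplication by $g_i/q_i$. Property (13) still holds, and now $\|M_i\|=O(\lambda)$. The symmetry of $M_i$ was used only to obtain gradients. Taking $\lambda$ and then $\delta$ small makes every $A_i$ in (15) $\ell$-Lipschitz. The rest of the proof is unchanged. □

### 4.4. Affine Operators and Polyhedral Sets

The same threshold appears when the data are given explicitly.

**Theorem 5.** *Fix rational $S,\theta,\eta$. Let the input consist of admissible data in a Euclidean space of arbitrary dimension, with rational affine operators and with polyhedra given by rational inequalities.*

*(a) If (5) holds, one can decide in polynomial time whether $\Omega\ne\emptyset$ and, if so, compute a solution.*

*(b) If (5) fails, deciding whether $\Omega\ne\emptyset$ is NP-complete, and computing a solution for bounded polyhedra is PPAD-hard. Both statements hold even for gradients of strongly convex quadratic functions.*

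**Proof.** Write $\prod_iC_i=\{x:Gx\le f\}$ and $(\pi_i(\Phi x)_i)_i=Qx+b$. A point $x$ is a solution exactly when some $\mu\ge0$ satisfies

$$Gx\le f,\qquad Qx+b+G^{\mathsf T}\mu=0,\qquad\mu^{\mathsf T}(f-Gx)=0.$$

Guessing the active constraints places solvability in NP.

On the polyhedron defined by the linear conditions, the last expression is nonnegative and equals $f^{\mathsf T}\mu+x^{\mathsf T}(Qx+b)$. Under (5), this function is convex by (8). Rational convex quadratic programs can be solved exactly in polynomial time [24], which proves (a).

If (5) fails, all choices in Step 1 can be made rational. Indeed, they involve only rational linear equations and open conditions. For rational affine $F$, let

$$\Psi=\sigma\nabla_y\langle\zeta(y),F(\xi(y))\rangle.$$

This affine gradient satisfies (14). It is $\delta$-Lipschitz for a rational $\sigma$ of polynomial size. Hence (15) is a polynomial reduction from affine variational inequalities over polyhedra.

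The nonnegative orthant gives the linear complementarity problem, whose solvability is NP-complete [12]. A product of two simplices gives the computation of a bimatrix Nash equilibrium, which is PPAD-complete [13]. □

### 4.5. Anchored Systems and Approximate Solutions

We return to the cyclic system and ask what remains possible outside (R). For $\alpha\in[0,1)$ and $u\in\mathcal H$, consider

$$x=T\big(\alpha u+(1-\alpha)x\big). \tag{20}$$

With $u=0$, this is the stationary equation of the iteration in [3] for a constant anchoring weight. Define

$$\Lambda=\max\prod_{i=1}^N\Big(1+\frac{L_i-2}4\,|e_i-e_{i+1}|^2\Big)_+,$$

where the maximum is over unit vectors $e_1,\dots,e_N\in\mathbb R^N$, with $e_{N+1}=e_1$.

Equal vectors give $\Lambda\ge1$. If (19) holds, the inequality $1+t\le\exp t$ gives $\Lambda=1$. If it fails, planar unit vectors with small successive angles proportional to a violating vector $d$ give $\Lambda>1$.

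**Theorem 6.** *Let $\alpha^*=1-1/\Lambda$.*

*(a) If $\alpha^*<\alpha<1$, then (20) has a unique solution for all admissible data and all $u$. A projection iteration finds it at a linear rate depending only on $\alpha$ and $L$.*

*(b) If $0\le\alpha<\alpha^*$, then for every nonempty closed convex $K\subset\mathcal H_0$ and every Lipschitz $F\colon\mathcal H_0\to\mathcal H_0$, there are admissible data in $\mathcal H_0^N$ for which the solution set of (20), with $u=0$, is isometric to $\mathrm{VI}(K,F)$.*

*(c) There is an absolute constant $c_0>0$ such that*

$$c_0\,\alpha^*\le\sup\ \inf_{y\in C_1}\|y-Ty\|\le\alpha^*,$$

*where the supremum is over admissible data in $\ell_2$ for which $C_1$ contains $0$ and lies in the closed unit ball.*

**Proof.** Put $\beta=1-\alpha$, $r_i=L_i/2$ and $c_i=1-r_i$. By Lemma 1, $A_i$ is $\eta_i$-ism exactly when $I-\theta_iA_i$ equals $c_iI$ plus $r_i$ times a nonexpansive mapping. The factors defining $\Lambda$ are the positive parts of

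$$\rho_i=r_i+c_i\langle e_i,e_{i+1}\rangle.$$

(a) Equation (20) is equivalent to the variational inequality on $\prod_iC_i$ for the operator

$$(\Phi_\alpha x)_i=x_i-(I-\theta_iA_i)y_i,\qquad y_i=x_{i+1}\ \ (i<N),\qquad y_N=\alpha u+\beta x_1.$$

For $p=x-\tilde x$, put $q_i=p_{i+1}$ if $i<N$, and $q_N=\beta p_1$. Then

$$\langle(\Phi_\alpha x-\Phi_\alpha\tilde x)_i,p_i\rangle\ge\psi_i:=\|p_i\|^2-c_i\langle p_i,q_i\rangle-r_i\|p_i\|\|q_i\|.$$

We claim that $\max_i\psi_i>0$ whenever $p\ne0$. Suppose that all $\psi_i\le0$. Then $q_i=0$ forces $p_i=0$, so no $p_i$ vanishes. With $e_i=p_i/\|p_i\|$, we obtain $0<\|p_i\|/\|q_i\|\le\rho_i$. Multiplying gives $1/\beta\le\Lambda$, contrary to $\alpha>\alpha^*$.

Each $\psi_i$ is a continuous, positively homogeneous function of the Gram matrix of $p$. It is convex because the geometric mean is concave. Apply the minimax theorem on the compact convex set of positive semidefinite matrices of trace one. It gives weights $\mu_i\ge0$ and $\kappa>0$, depending only on $\alpha$ and $L$, with

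$$\sum_i\mu_i\psi_i\ge\kappa\sum_i\|p_i\|^2.$$

A small perturbation makes all weights positive, at the cost of decreasing $\kappa$. Thus $\Phi_\alpha$ is strongly monotone and Lipschitz in the $\mu$-weighted inner product. The projection onto $\prod_iC_i$ in this inner product is still $P$, so Lemma 3 proves (a).

(b) Let $(e_i)$ attain $\Lambda>1$. Then all $\rho_i$ are positive, and $L_j>2$ for some $j$. Rescale $F$ to be nonexpansive, and put $\sigma=\min\{\beta\Lambda-1,1\}>0$. Take $C_1=e_1\otimes K$ and $C_i=e_i\otimes\mathcal H_0$ for $i\ne1$. Define

$$(I-\theta_iA_i)y=c_iy+r_i\,e_i\otimes V_i(e_{i+1}^*y),$$

where $V_i=I$ for $i\ne j$. For those indices, the $e_i$-coordinate of the image of $e_{i+1}\otimes\xi$ is $\rho_i\xi$.

Put $a=\beta\prod_{i>j}\rho_i$, $b=\prod_{i<j}\rho_i$ and $t=c_j\langle e_j,e_{j+1}\rangle$. Define $V_j$ by

$$b\,r_jV_j(a\xi)=(1-abt)\xi-\sigma F\xi.$$

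It is nonexpansive provided that $|1-abt|+\sigma\le ab\,r_j$. This holds because $ab(r_j+t)=\beta\Lambda\ge1+\sigma$, while $t\le r_j$ and $\sigma\le1$. The data are therefore admissible. Following the factors of $T$ from right to left gives

$$T(\beta\,e_1\otimes\xi)=e_1\otimes P_K(\xi-\sigma F\xi), \tag{21}$$

which proves (b).

(c) For $\alpha>\alpha^*$, let $x$ solve (20) with $u=0$. Then $y=\beta x\in C_1$ and $\|y-Ty\|=\alpha\|x\|\le\alpha$. Letting $\alpha\downarrow\alpha^*$ gives the upper bound.

For the lower bound we may assume $\Lambda>1$. Let the mapping $U$ of Lemma 6 have Lipschitz constant $\ell$ and minimal displacement $m>0$. Use (21) with $\beta=1$, $K=B$ and $F=(I-U)P_B/(\ell+1)$. For $\xi\in B$, the point $\xi-\sigma F\xi$ is a convex combination of $\xi$ and $U\xi$, so it lies in $B$. The displacement is therefore at least $\sigma m/(\ell+1)$. Since $\sigma=\min\{\Lambda-1,1\}\ge\alpha^*$, we may take $c_0=m/(\ell+1)$. □

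**Remark 4.** *The upper bound in (c) parallels Goebel's bound $1-1/k$ for $k$-Lipschitz mappings [25]. Here $\Lambda$ replaces the Lipschitz constant of $T$, which can be much larger. For $N=2$, $L_2<2$ and $0\le L_1+L_2-4\le2(L_1-2)(2-L_2)$, maximizing a quadratic polynomial gives*

$$\alpha^*=\Big(\frac{L_1+L_2-4}{L_1-L_2}\Big)^2.$$

### 4.6. Constrained Consensus

When $A_i=\nabla f_i$, system (3) describes the stationary states of the distributed projected gradient method [26] with constant steps.

**Theorem 7.** *Let $N\ge2$, let $S$ be symmetric with least eigenvalue $\lambda_{\min}$, and suppose that all ratios $\theta_i/\eta_i$ equal $\bar L$. Part (I) of Theorem 1 applies if $\bar L\le4/(1-\lambda_{\min})$, and part (II) applies otherwise.*

**Proof.** The distribution $\pi$ is uniform. In an orthonormal eigenbasis of $S$, condition (5) reads $\bar L(1-\lambda)^2\le4(1-\lambda)$ for every eigenvalue $\lambda$. □

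## 5. Concluding Remarks

For systems with inverse strongly monotone operators and an irreducible stochastic coupling, the single inequality (5) governs convexity of the solution set, existence on bounded sets, convergence of algorithms and computational cost. The negative statements are worst-case statements, so an individual system outside the range may still be easy.

Our proofs use the Hilbert structure throughout, and they do not address the extension to Banach spaces raised in [3]. We also leave open the best constant in Theorem 6(c) and the form of that theorem for couplings other than the cycle.
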